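# One, Two, Many Surrogates: Query Complexity of Ray Search on Linear Classifiers with Persistent Transfer-based Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Prior-guided hard-label attacks consult their surrogate models only along the current ray, although the attacker knows these models completely. We study how many label queries this knowledge can save when computation is free. The target is a binary linear classifier, the initial distortion is at most twice the optimum, and the goal is $1+\varepsilon$ times the optimum. The $s$ surrogates have arbitrary $C^1$ ray-distance functions. We assume that the span of their gradients has cosine at least $\alpha$ with the true gradient at every non-optimal direction whose distortion is at most twice the optimum. For small $\alpha,\varepsilon$ and sufficiently high dimension, there are three cases. With one surrogate, one query suffices. With two, the optimal number of queries is $\Theta(\alpha^{-2}+\log(1/\varepsilon))$. With three or more, it is $\Theta(s\alpha^{-2}\log(1/\varepsilon))$, provided that $\varepsilon\ge 2^{-1/\alpha^2}$. In that range, local prior-guided descent is therefore optimal up to a constant.

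## 1 Introduction

A hard-label attack looks for a small adversarial perturbation while observing only predicted labels. Ray search (Cheng et al., 2019; 2020) does this by minimizing $g(\theta)$, the distance from the benign image to the adversarial region along the direction $\theta$. Without side information, its cost grows with the input dimension $d$.

Ma et al. (2025) reduce this cost with $s$ surrogate models. Their attack, Prior-OPT, takes the gradients of the surrogates' ray-distance functions as priors and combines them with $q-s$ random directions. Let $\alpha_i$ be the cosine between the $i$-th orthonormalized prior and $\nabla g(\theta)$. They prove that the cosine $\gamma$ between their estimator and $\nabla g(\theta)$ satisfies

$$\mathbb E[\gamma^2]=\sum_{i=1}^s\alpha_i^2+\frac1{d-s}\Big(\frac2\pi(q-s-1)+1\Big)\Big(1-\sum_{i=1}^s\alpha_i^2\Big).\tag{1}$$

This describes one iteration. It leads to a dimension-free convergence rate when the quality *persists*, meaning that $\sum_i\alpha_i^2\ge\alpha^2$ wherever the descent may go. For a linear target, $O(s\alpha^{-2}\log(1/\varepsilon))$ queries then suffice (Proposition 3.2).

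It is not clear that this rate should be optimal. The priors are gradients of fixed functions that the attacker can inspect everywhere. Before making a query, the attacker can discard every target for which the priors would fail somewhere. A lower bound therefore cannot choose unhelpful priors as the attack proceeds. It needs a single set of surrogates that works for many targets simultaneously.

We show that the number of such targets depends sharply on $s$. Our contributions, all for linear targets under Assumption 3.1, are as follows.

1. **Improved bounds for one and two surrogates.** With unrestricted computation and $d\ge4$, one query suffices for $s=1$, and $O(\alpha^{-2}+\log(1/\varepsilon))$ queries suffice for $s=2$. The second bound comes from a topological argument that orders the possible targets.
2. **Optimality of descent from three surrogates on.** For $s\ge3$, every attack needs $\Omega(s\alpha^{-2}\log(1/\varepsilon))$ queries. This holds for small $\alpha,\varepsilon$ with $\varepsilon\ge2^{-1/\alpha^2}$, once $d$ exceeds a constant multiple of the bound.
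3. **A matching lower bound for two surrogates.** The additive bound is optimal for small $\alpha,\varepsilon$, once $d$ exceeds a constant multiple of $\alpha^{-4}$.

## 2 Related Work

The closest work concerns prior-guided optimization. Meier et al. (2019) project the gradient onto the span of priors and random directions. Cheng et al. (2021) turn squared cosines into convergence rates and add momentum. Ma et al. (2025) adapt the projection to hard labels, and Xu et al. (2026) accelerate the resulting attack. These are guarantees for particular algorithms that use the priors locally. Our descent bound follows this line, and our lower bounds apply to all hard-label attacks, including those with momentum.

Without priors, finding a gradient direction to accuracy $\varepsilon$ takes $\Theta(d\log(1/\varepsilon))$ comparisons (Tao et al., 2024; see also Scheinberg & Xiong, 2026). These bounds do not cover fully known surrogates, which restrict the possible targets. We know of no earlier matching bounds in that setting.

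Several of our tools are classical. The set where two gradients are parallel is the Pareto critical or Jacobi set (Smale, 1973; Edelsbrunner & Harer, 2004), and we follow it with a standard parity argument. Placing a tree along nearly orthogonal edge vectors is the usual way to obtain a mistake tree (Littlestone, 1988) with a margin. We save dimensions with the tree codes of Schulman (1996). Our ordered sets resemble self-contracted curves and curves with increasing chords (Daniilidis et al., 2018; Dumitrescu & Lángi, 2025). The length bounds in those works depend on the dimension, whereas our margin condition gives a dimension-free bound.

## 3 The Limits of Prior-guided Ray Search

### 3.1 The Goal of the Attack

Place the benign image at the origin of $\mathbb R^d$, with $d\ge4$. The adversarial region is $\{z:\langle w,z\rangle\ge g^*\}$, where the unit vector $w$ and the optimal distortion $g^*>0$ are unknown. Thus $g(\theta)=g^*\|\theta\|/\langle w,\theta\rangle$ when the denominator is positive, and $g(\theta)=+\infty$ otherwise.

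A *surrogate* is a positive $C^1$ function $\hat g$ on $\mathbb R^d\setminus\{0\}$ that is constant along rays. Every such function is the ray distance of a classifier, namely the one with adversarial region $\{z:\|z\|\ge\hat g(z)\}$. Given $\hat g_1,\dots,\hat g_s$, let $P_\theta$ be the orthogonal projection onto the span of their gradients at $\theta$. The quantity $\sum_i\alpha_i^2$ in Eq. (1) equals $\|P_\theta\nabla g(\theta)\|^2/\|\nabla g(\theta)\|^2$.

**Assumption 3.1 (Persistent priors).** For every unit $\theta\ne w$ with $g(\theta)\le2g^*$, we have $\|P_\theta\nabla g(\theta)\|\ge\alpha\|\nabla g(\theta)\|$.

The attacker knows $\alpha\in(0,1]$, the surrogates, a unit vector $\theta_0$ with $g(\theta_0)\le2g^*$, and the value $g(\theta_0)$. It queries labels of arbitrary points and must output a direction $\theta$ with $g(\theta)\le(1+\varepsilon)g^*$, where $0<\varepsilon\le1/2$.

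Let $Q_s$ be the smallest query budget with which a randomized attack succeeds with probability at least $2/3$ on every instance satisfying Assumption 3.1. Computation is not counted. All our attacks are deterministic. The symbols $c,C$ denote positive absolute constants, and $\log$ is in base two.

The label of $g(\theta_0)\theta_0+u$ tells whether $\langle w,u\rangle\ge0$. As in the sign trick of Cheng et al. (2020), each such test costs one query.

### 3.2 The Optimal Number of Queries

Our baseline is a version of the pure-prior attack of Ma et al. (2025) that spends $O(s)$ queries per iteration.

**Proposition 3.2 (Local descent).** *For every $s$, we have $Q_s\le Cs\alpha^{-2}\log(1/\varepsilon)$. The attack uses the priors only at its current direction.*

With one surrogate, persistence already reveals the solution up to an orientation.

**Proposition 3.3 (One surrogate).** $Q_1\le1$.

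Both proofs are in Appendix B. Two surrogates can be consistent with exponentially many targets. Even so, the costs of weak priors and of high accuracy add.

**Theorem 3.4 (Two surrogates).** *We have*
$$Q_2\le C\big(\alpha^{-2}+\log(1/\varepsilon)\big).$$
*If $\alpha,\varepsilon\le c$ and $d\ge C\alpha^{-4}$, then also $Q_2\ge c\big(\alpha^{-2}+\log(1/\varepsilon)\big)$.*

The proofs are in Appendices C and D.3. Two generic priors are parallel along a curve, and on that curve a single direction must serve all candidate targets. We show that either a hyperplane splits the candidates with a margin of order $\alpha$, or such a curve puts a constant fraction of them in a linear order. The first alternative contributes only $O(\alpha^{-2})$ bits in total. The second permits a binary search.

A third surrogate allows the curve to branch, and the saving disappears.

**Theorem 3.5 (Three or more surrogates).** *If $s\ge3$, $\alpha,\varepsilon\le c$ and $d\ge Cs\alpha^{-2}\log(1/\varepsilon)$, then*
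$$Q_s\ge c\,s\,\alpha^{-2}\min\{\log(1/\varepsilon),\ \alpha^{-2}\}.$$

The proof is in Appendix D.2. The bound matches Proposition 3.2 for $\varepsilon\ge2^{-1/\alpha^2}$. At $\varepsilon=2^{-1/\alpha^2}$ and $d\ge C\alpha^{-4}$, the gap is quadratic: $Q_2=\Theta(\alpha^{-2})$, while $Q_3=\Theta(\alpha^{-4})$.

This does not mean that adding a surrogate hurts. The comparison fixes the *combined* quality $\alpha$, and the same quality is a weaker promise when more surrogates share it.

## 4 Conclusion

For linear targets and persistent priors, full knowledge of the surrogates improves on the descent guarantee when $s\le2$. For $s\ge3$, in the range where our bounds match, it improves only the constant. The lower bounds carry over to every larger class of targets and every weaker assumption on the priors.

These are worst-case query bounds. The hard surrogates are not trained networks, and our attacks for $s\le2$ are not claimed to be computationally efficient. Those attacks also need Assumption 3.1 arbitrarily close to the optimum, which real surrogates may not satisfy. We leave open the order of $Q_s$ for $s\ge3$ when $\log(1/\varepsilon)\gg\alpha^{-2}$.

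# Appendix

## A Reduction to a Euclidean Chart

Fix a unit vector $e$ and identify $e^\perp$ with $\mathbb R^n$, where $n=d-1$. Write directions as $\theta\propto e+y$ and the target as $w\propto e+x$. Put $F_i(y)=\hat g_i(e+y)$. The affine test $\langle u,x\rangle\ge t$ is the test $\langle w,u-te\rangle\ge0$, so it costs one query.

Call a $C^1$ map $F$ **$\beta$-good for $x$ at $y\neq x$** if the span of its component gradients at $y$ contains some $h\ne0$ with
$$|\langle h,x-y\rangle|\ge\beta\|h\|\,\|x-y\|.$$

**Lemma A.1.** *The largest such $\beta$ (zero if the span is trivial) and $\|P_\theta\nabla g\|/\|\nabla g\|$ differ by a factor of at most $k=\sqrt{1+\|y\|^2}$. The angle $\varphi$ between $\theta$ and $w$ satisfies*
$$\|x-y\|/k\le\|e+x\|\sin\varphi\le\|x-y\|.\tag{2}$$

*Proof.* The vector $\nabla g(\theta)$ is parallel to the component of $e+x$ orthogonal to $e+y$. This component has squared norm $\|x-y\|^2-\langle x-y,y\rangle^2/k^2$, which gives Eq. (2).

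If a linear combination of the $F_i$ has gradient $h$, the same combination of the $\hat g_i$ has gradient $H=h-\langle h,y\rangle e$ at $e+y$, by homogeneity. We have $H\perp e+y$, $\langle H,e+x\rangle=\langle h,x-y\rangle$ and $\|h\|\le\|H\|\le k\|h\|$. The first claim follows. ∎

In particular, an output with $\|x-y\|\le\sqrt\varepsilon$ succeeds, because $\sec\varphi\le(1-\varepsilon)^{-1/2}\le1+\varepsilon$.

**Lemma A.2.** *Let $X$ be a finite set of points of norm at most $1/4$. Suppose that a $C^1$ map $F:\mathbb R^n\to\mathbb R^s$ is $4\alpha$-good for every $x\in X$ at every $y\ne x$ with $\|y\|\le4$. If each ball of radius $6\sqrt\varepsilon$ contains at most $M$ points of $X$, then $Q_s\ge\log(|X|/M)-1$.*

*Proof.* Cut $F$ off smoothly outside the ball of radius $5$ and add a large constant. Its components then extend to surrogates. For $x\in X$, take the adversarial region $\{\langle e+x,z\rangle\ge1\}$ and $\theta_0=e$. All these instances have the same surrogates and $g(\theta_0)=1$.

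A direction with $g\le2g^*$ is within $60^\circ$ of $w$, hence within $75^\circ$ of $e$, so $k\le4$. By Lemma A.1, Assumption 3.1 holds. A successful output has $\sin^2\varphi\le2\varepsilon$, so $\|x-y\|\le6\sqrt\varepsilon$ by Eq. (2).

For a fixed random seed, $Q$ queries allow at most $2^Q$ outputs. The success probability on a uniform $x\in X$ is therefore at most $2^QM/|X|$. ∎

## B Analysis for Local Descent and One Surrogate

**Proof of Proposition 3.2.** Let $\varphi\le\pi/3$ be the angle between the current unit direction $\theta$ and $w$. The priors are orthogonal to $\theta$, and $\|P_\theta w\|\ge\alpha\sin\varphi$. If they all vanish, then $\theta=w$ and we stop.

Otherwise, take an orthonormal basis of their span. With at most $s$ queries, orient each basis vector to have a nonnegative inner product with $w$. In rounds $h=1,2,\dots$, pair up the current vectors, leaving at most one unpaired. The projection of $w$ onto the plane of a pair lies in a known quadrant. Bisect its angle $h-1$ times, and replace the pair by the unit bisector of the remaining sector. The angular error is at most $\pi/2^{h+1}$.

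Round $h$ has at most $s/2^{h-1}$ pairs, so we use at most $3s$ queries in total. Since $\prod_{h\ge1}\cos(\pi/2^{h+1})=2/\pi$, the final unit vector $v$ satisfies
$$\langle w,v\rangle\ge\tfrac2\pi\|P_\theta w\|\ge\tfrac\alpha2\sin\varphi .$$

Start with $\eta=1$. In each iteration, compute $v$ and test whether $\langle w,v-\eta\theta\rangle\ge0$.

- If so, replace $\theta$ by $(\theta+\eta v)/\sqrt{1+\eta^2}$. This multiplies $\cos^2\varphi$ by at least $1+\eta^2$.
- If not, then $\tan\varphi<2\eta/\alpha$, and we halve $\eta$.

Throughout, $\tan\varphi\le\min\{\sqrt3,4\eta/\alpha\}$. The number of steps taken with a given $\eta$ is thus at most $2\tan^2\varphi/\eta^2\le\min\{6/\eta^2,32/\alpha^2\}$, where $\varphi$ is the angle before those steps. The values $\eta\ge\alpha$ account for $O(\alpha^{-2})$ iterations. After $O(\log(1/\varepsilon))$ further halvings, $4\eta/\alpha\le\sqrt\varepsilon$ and we output $\theta$. ∎

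**Proof of Proposition 3.3.** First, $\nabla\hat g_1(w)=0$. Otherwise, the prior's quality would tend to zero as $\theta\to w$ along a great circle orthogonal to $\nabla\hat g_1(w)$. By Assumption 3.1, there is no other zero in the cap $\{g\le2g^*\}$.

If $\nabla\hat g_1(\theta_0)=0$, output $\theta_0$. Otherwise, query the sign $\tau$ of $\langle w,\nabla\hat g_1(\theta_0)\rangle$. Follow any maximal solution of $\dot\theta=\tau\nabla\hat g_1/\|\nabla\hat g_1\|$ from $\theta_0$ in the set where the gradient is nonzero.

The cosine between $\dot\theta$ and $-\nabla g$ is continuous, starts positive, and has absolute value at least $\alpha$. Hence $\dot\varphi\le-\alpha$. The curve stays in the cap and ends at $w$ in finite time. Output its endpoint. ∎

## C Upper Bound for Two Surrogates

Run Proposition 3.2 with accuracy $0.03$, using $O(\alpha^{-2})$ queries, and center the chart at its output. Then $\|x\|\le1/4$, and the closed unit ball $B\subset\mathbb R^n$ lies within $60^\circ$ of $w$. Put $\beta=\alpha/3$. By Lemma A.1, the target belongs to the known set
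$$X=\{x:\|x\|\le\tfrac14,\ F\text{ is }2\beta\text{-good for }x\text{ on }B\setminus\{x\}\}.$$

A finite set $Y$ is **split** if, for some unit $u$ and some $t$, at least $|Y|/40$ of its points have $\langle u,x\rangle\le t$ and at least $|Y|/40$ have $\langle u,x\rangle\ge t+\beta/2$.

A sequence $x_1,\dots,x_N$ is a **chain** if there are unit vectors $\lambda_i$ with
$$\operatorname{sign}(j-i)\,\langle\lambda_i,x_j-x_i\rangle\ge\beta\|x_j-x_i\|\quad\text{for all }i,j.\tag{3}$$

### C.1 Ordering the Candidates

**Lemma C.1.** *Let $Y\subset X$ be finite and not split, with $|Y|\ge2$. Then $Y$ contains a chain of at least $|Y|/5$ points in which each $\lambda_i$ spans $\operatorname{span}\{\nabla F_1(x_i),\nabla F_2(x_i)\}$.*

*Proof.* **Step 1: a vector field on the boundary.** Since $Y$ is not split, in each unit direction at least $95\%$ of its points project into an interval of length $\beta/2$.

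Fix $y\in\partial B$, and let $P$ project onto the gradient span at $y$. This span has dimension at most two. Hence some $90\%$ of $Y$ has a projection of diameter at most $\beta/\sqrt2$. Also, $\|P(y-x)\|\ge3\beta/2$ for all $x\in Y$. For $x_0$ in this subset, the vector $h=P(y-x_0)$ therefore satisfies $\langle h,y-x\rangle>0$ on the whole subset. Write $h=a_1\nabla F_1(y)+a_2\nabla F_2(y)$. The same coefficients work near $y$.

Combine these local choices by a partition of unity into a continuous map $a:\partial B\to\mathbb R^2$. By Carathéodory's theorem, $a(y)$ is a convex combination of at most three choices valid at $y$. So $W_1=a_1\nabla F_1+a_2\nabla F_2$ satisfies:

(i) At each $y\in\partial B$, we have $\langle W_1(y),y-x\rangle>0$ for at least $70\%$ of the points $x\in Y$.

In particular, $a\ne0$. Since $n\ge3$, the sphere $\partial B$ is simply connected, so $a$ extends to a continuous nowhere-zero map on $B$. Put $W_2=-a_2\nabla F_1+a_1\nabla F_2$. The fields $W_1,W_2$ have the same span as the gradients.

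**Step 2: general position.** The span at $x\in Y$ is nonzero, because $F$ is good there for another point of $Y$. If it is a line, let $\lambda_x$ be a unit vector on it. Then
$$|\langle\lambda_x,x'-x\rangle|\ge2\beta\|x'-x\|\quad\text{for all }x'\in X.\tag{4}$$

Choose small disjoint open balls $U_x$ around the points of $Y$. By continuity and compactness, every sufficiently small uniform perturbation of $W_1,W_2$ satisfies (i) and the following.

(ii) If $y\in B\setminus U_x$, then $y-x$ is not orthogonal to both fields at $y$.

(iii) If $y\in U_x$ and the fields at $y$ span a line $\mathbb R\lambda$, then $\lambda_x$ is defined. Moreover, the sign vectors of $(\langle\lambda,y-x'\rangle)_{x'\in Y\setminus\{x\}}$ and $(\langle\lambda_x,x-x'\rangle)_{x'\in Y\setminus\{x\}}$ are equal or opposite.

For (iii), linear independence at $x$ persists nearby. If instead the span at $x$ is a line, one of the perturbed fields stays close to a fixed nonzero multiple of $\lambda_x$, and Eq. (4) applies. By (ii), the fields have no common zero.

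Smooth the fields and add small generic constant vectors. By the parametric transversality theorem (Guillemin & Pollack, 1974, Chapter 2), zero is then a regular value of $W_1$, and
$$Z=\{(y,\phi)\in B\times\mathbb R/\pi\mathbb Z:\ \cos\phi\,W_1(y)+\sin\phi\,W_2(y)=0\}$$
is a compact one-manifold whose boundary lies over $\partial B$.

**Step 3: parity.** We have $\langle y,y-x\rangle>0$ on $\partial B$. By (i), the straight homotopy from $W_1(y)$ to $y$ does not vanish there. So $W_1$ has degree one and an odd number of zeros. These zeros are exactly the crossings of $Z$ with $\{\phi=0\}$, and all are transversal. Some component of $Z$ thus has an odd number of crossings.

Traverse it as $(y(t),\phi(t))$, $0\le t\le1$, with $\phi$ lifted to $\mathbb R$. If it is closed, start away from a crossing. Then $\sin\phi(0)$ and $\sin\phi(1)$ have opposite signs. Along the component, put $\lambda(t)=\sin\phi\,W_1-\cos\phi\,W_2$. We have $W_1=\sin\phi\,\lambda$ and $W_2=-\cos\phi\,\lambda$, so $\lambda\neq0$ spans the fields.

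Let $Y'$ consist of the points $x\in Y$ for which $\sigma_x(t)=\langle\lambda(t),y(t)-x\rangle$ has strictly opposite signs at $t=0$ and $t=1$. If the component is an arc, (i) gives $|Y'|\ge0.4|Y|$. If it is closed, then $\lambda(1)=-\lambda(0)$, and (ii) gives $|Y'|\ge|Y|-1\ge0.4|Y|$.

**Step 4: removing repeated sign changes.** Multiply the $\sigma_x$, $x\in Y'$, by a large constant and clip them to $[-1,1]$. By (ii), this gives a path along the edges of the cube $[-1,1]^{Y'}$ from a vertex to its antipode. By (iii), in direction $x$ it can use only the edge $E_x$ given by the signs of $\langle\lambda_x,x-x'\rangle$, or the edge $-E_x$.

Among all walks on these edges that join a vertex to its antipode, take a shortest one. It cannot use an edge twice, since a loop could be removed. It cannot use both $E_x$ and $-E_x$, since a proper subwalk would join antipodes. So it uses each direction exactly once.

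Order $Y'$ accordingly. Keep the points that have the more common sign in the initial vertex, which are at least half of $Y'$. When the walk flips a kept point $x$, the earlier kept points have one sign and the later ones have the other. Hence $\lambda_x$ separates them, and Eq. (4) gives Eq. (3) after orienting $\lambda_x$. ∎

### C.2 Counting the Candidates

**Lemma C.2.** *A chain of diameter at most $1$, with pairwise distances at least $\eta\in(0,1/2]$, has $\log N=O(\beta^{-2}+\log(1/\eta))$.*

*Proof.* For an interval $I$ of at least two indices, let $\Lambda_I$ be the point of least norm in $\operatorname{conv}\{\lambda_i:i\in I\}$. Define
$$\|v\|_I=\max\{|\langle\Lambda_I,v\rangle|,\beta\|v\|\},\qquad D_I=\max_{i,j\in I}\|x_i-x_j\|_I,\qquad \Psi(I)=\ln D_I-\frac{6\|\Lambda_I\|^2}{\beta^2}.$$
Then $\ln(\beta\eta)-6/\beta^2\le\Psi(I)\le0$. For $J\subset I$ and $r=\|\Lambda_J-\Lambda_I\|/\beta$, minimality of $\Lambda_I$ and the triangle inequality give
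$$\|\Lambda_J\|^2\ge\|\Lambda_I\|^2+\beta^2r^2,\qquad \|v\|_J\le(1+r)\|v\|_I.\tag{5}$$

Cut $I$ into consecutive blocks $J_1,\dots,J_{73}$, each with at least two indices. We claim that some block has $\Psi(J)\le\Psi(I)-1$. If a block has $r\ge1/2$, this follows from Eq. (5), since $\ln(1+r)-6r^2\le-1$.

Suppose that all blocks have $r<1/2$. If a whole block $J$ lies between $i<j$, then Eq. (3) gives $\langle\lambda_l,x_j-x_i\rangle\ge\beta\|x_j-x_i\|$ for each $l\in J$. The same holds for $\Lambda_J$, and hence
$$\langle\Lambda_I,x_j-x_i\rangle\ge\tfrac\beta2\|x_j-x_i\|.\tag{6}$$

Choose a point $z_l$ in each block $J_l$. By telescoping, some $l\in\{1,5,\dots,69\}$ has $\langle\Lambda_I,z_{l+4}-z_l\rangle\le D_I/18$. For every point $x$ of the block $J=J_{l+2}$, two applications of Eq. (6) give
$$\tfrac\beta2\|x-z_l\|\le\langle\Lambda_I,x-z_l\rangle\le D_I/18.$$
This block has $\|\cdot\|_I$-diameter at most $4D_I/18$. By Eq. (5), $D_J\le D_I/3$, which proves the claim.

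If $N\ge2\cdot73^L$, we can apply the claim $L$ times. Therefore $L\le6/\beta^2+\ln(1/(\beta\eta))$. ∎

**Lemma C.3.** *Every $Y\subset X$ with pairwise distances at least $\eta\in(0,1/2]$ has $\log|Y|=O(\beta^{-2}+\log(1/\eta))$.*

*Proof.* If $Y$ is split, cut it at $\langle u,x\rangle=t+\beta/4$. Each part has at least $|Y|/40$ points, and their means are at least $\beta/80$ apart. By the law of total variance, one part has variance $\mathbb E\|x-\mathbb Ex\|^2$ smaller than that of $Y$ by at least $c\beta^2$.

Pass to that part and repeat. After $O(\beta^{-2})$ cuts, we reach an unsplit set with at least $40^{-O(\beta^{-2})}|Y|$ points. It is a singleton, or Lemmas C.1 and C.2 bound its size. ∎

### C.3 The Attack

Let $\eta=\beta\sqrt\varepsilon/10$, and let $Y\subset X$ be maximal with pairwise distances at least $\eta$. Some $\tilde x\in Y$ is at distance less than $\eta$ from the target $x$. While $|Y|\ge2$, do the following.

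1. If $Y$ is split, test whether $\langle u,x\rangle\ge t+\beta/4$. Discard the group of at least $|Y|/40$ points on the far side. It does not contain $\tilde x$.
2. Otherwise, take a median point $x_i$ of the chain from Lemma C.1. Compare $\langle\lambda_i,x-x_i\rangle$ with $\pm\eta$. If its absolute value is less than $\eta$, output $x_i$, since Eq. (4) gives $\|x-x_i\|\le\sqrt\varepsilon$. If not, we know the strict sign of $\langle\lambda_i,\tilde x-x_i\rangle$. Discard $x_i$ and the chain points of the opposite sign, which removes at least $|Y|/10$ points.

If one point remains, it is $\tilde x$, and we output it. The loop uses $O(\log|Y|)$ queries. Lemma C.3 completes the upper bound of Theorem 3.4. ∎

## D Lower Bounds

### D.1 Gluing Surrogates along a Tree

Consider a finite rooted tree with a $C^1$ map $F_\nu:\mathbb R^n\to\mathbb R^{s'}$ at each node, where $s'\ge2$. Each non-root node $\mu$ has thresholds $a_\mu<b_\mu$ and a continuous function $\rho_\mu$ that is $C^1$ where $a_\mu<\rho_\mu<b_\mu$. Put
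$$K_\mu=\{\rho_\mu\le b_\mu\},\qquad K_\mu^-=\{\rho_\mu\le a_\mu\}.$$
For the root, both sets are $\mathbb R^n$. Assume that siblings have disjoint sets $K_\mu$, and that $K_\mu\subset K_\nu^-$ whenever $\nu$ is the parent of $\mu$.

For each such pair, choose two *transition functions* $\phi_\mu=\langle u,F_\nu\rangle+\text{const}$ and $\psi_\mu=\langle u',F_\mu\rangle$, with $u,u'\ne0$.

**Lemma D.1.** *There is a $C^1$ map $H:\mathbb R^n\to\mathbb R^{s'}$ with the following property. Let $\nu$ be the deepest node with $y\in K_\nu$. If $y\in K_\nu^-$, then $H$ and $F_\nu$ have the same gradient span at $y$. Otherwise, the gradient span of $H$ contains $\nabla\phi_\nu(y)$ or $\nabla\psi_\nu(y)$.*

*Proof.* Start with the root's map and work downward. Suppose that the current map equals $TF_\nu$ near $K_\mu$, where $\mu$ is a child of $\nu$ and $T$ is invertible. Choose linear coordinates on $\mathbb R^{s'}$ in which its first component is $\phi_\mu$ up to a constant. Choose an invertible $T'$ such that the second component of $T'F_\mu$ is $\psi_\mu$.

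Use smooth cutoffs in $\rho_\mu$. Strictly inside the upper half of $[a_\mu,b_\mu]$, change components $2,\dots,s'$ to those of $T'F_\mu$. Strictly inside the lower half, change the first component. Near each point of the transition, one transition function is retained. The map is unchanged outside $K_\mu$ and equals $T'F_\mu$ near $K_\mu^-$. ∎

### D.2 The Case of $s\ge3$

**The targets.** Put
$$m=\lfloor(1000\alpha)^{-2}\rfloor,\qquad \ell=\min\Big\{m,\Big\lfloor\log\frac1{400\sqrt\varepsilon}\Big\rfloor\Big\},\qquad J=(\ell+1)m,\qquad\omega_j=\frac{2^{-j/m}}{10\sqrt m}.$$
For small $\alpha,\varepsilon$, we have $m,\ell\ge1$ and $J\le2m^2$.

By the standard sphere-packing bound, $\mathbb R^{s-2}$ contains $k\ge2$ unit vectors with pairwise inner products at most $1/2$, where $\log k=\Theta(s)$. Take the complete $k$-ary tree of depth $J$. Give the children of each node these vectors as *addresses* $v_\mu$.

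We use the following theorem of Schulman (1996). The non-root nodes can be labeled from an alphabet of size $k^{O(1)}$ so that, for every $h$, two diverging downward paths have different labels in at least half of their first $h$ steps after the divergence. Represent the symbols by unit vectors in dimension $O(s)$ with pairwise inner products at most $1/2$. Let $u_\mu$ be the vector at $\mu$.

Give each level $j=1,\dots,J$ its own coordinate blocks $(y_j',y_j'')$. A leaf defines the target whose level-$j$ blocks are $\omega_j(v_\mu,u_\mu)$, where $\mu$ is its ancestor at depth $j$. This uses $O(sJ)$ coordinates, and any others are zero.

Since $\sum_{l\ge j}\omega_l^2\le\frac43m\omega_j^2$, all targets have norm at most $1/4$. If two targets first differ at level $i$, then
$$\|x-x'\|\le4\sqrt m\,\omega_i,\qquad\text{and}\qquad\|x-x'\|\ge\sqrt m\,\omega_i/3\ \text{ if }i\le\ell m.\tag{7}$$
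For the second inequality, at least $m/2$ of the levels $i,\dots,i+m-1$ have different labels. Each contributes at least $\omega_i^2/4$ to the squared distance.

**The regions.** For $\mu$ at depth $j$, let $\rho_\mu$ be the distance to the convex hull of the targets below $\mu$. Put $r_j=\omega_j/50$ and $r_j^-=(r_j+r_{j+1})/2$, and use the thresholds $r_j^-<r_j$.

Siblings have disjoint regions because their address blocks are at least $\omega_j$ apart. The regions are nested as required because a child's hull lies in its parent's hull.

**The first $s-1$ surrogates.** For $\mu$ at depth $j$, with ancestor $\mu_l$ at depth $l$, define
$$\psi_\mu(y)=\sum_{l=1}^j\frac{\omega_l-\langle u_{\mu_l},y_l''\rangle}{\min\{j-l+1,\ m\}},\qquad \phi_\mu(y)=\psi_{\mu_{j-1}}(y)+\omega_j-\langle v_\mu,y_j'\rangle,$$
with $\psi_{\rm root}=0$. Both functions vanish on the targets below $\mu$. Their gradients have norm at most $3$, since $\|\nabla\psi_\mu\|^2\le\pi^2/6+J/m^2\le4$.

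Suppose that a target $x$ leaves the path to $\mu$ at level $i\le j$. Put $h=\min\{j-i+1,m\}$. All terms of $\psi_\mu(x)$ are nonnegative. At least $h/2$ of the terms with $i\le l<i+h$ are at least $\omega_i/(4h)$. Hence $\psi_\mu(x)\ge\omega_i/8$. The same bound holds for $\phi_\mu(x)$, by the address term if $i=j$ and by the parent's bound otherwise.

For $y\in K_\mu$, both functions are at most $3r_j$ at $y$, and $\|x-y\|\le5\sqrt m\,\omega_i$. Thus each of $\phi_\mu,\psi_\mu$ alone is $1/(240\sqrt m)$-good for $x$ on $K_\mu$.

Apply Lemma D.1 to $F_\nu=(\psi_\nu,y_{j+1}')\in\mathbb R^{s-1}$, where $j$ is the depth of $\nu$ and $y'_{J+1}=0$. The transition functions are $\phi_\mu,\psi_\mu$. Call the resulting map $H$.

**The last surrogate.** Choose smooth nonincreasing functions $\xi_j,\zeta_j:[0,\infty)\to[0,1]$ and smooth cutoffs $\chi_\mu$ as follows.

- For $j<J$, $\xi_j=1$ on $[0,r_{j+1}]$ and $\xi_j'<0$ beyond. Also, $\xi_J(\rho)=e^{-\rho^2}$.
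- $\zeta_j=1$ on $[0,r_{j+1}]$, and $\zeta_j(\rho)>0$ exactly when $\rho<r_j^-$.
- For $\mu$ at depth $j$, $\chi_\mu=1$ when $\|y_j'-\omega_jv_\mu\|\le\omega_j/4$, and $\chi_\mu=0$ when this distance is at least $\omega_j/2$.

Define the $C^1$ function
$$G=\xi_0(\rho_{\rm root})+\sum_{\mu\ne\rm root}G_\mu,\qquad G_\mu=\zeta_{j-1}(\rho_{\mu_{j-1}})\,\chi_\mu\,\xi_j(\rho_\mu)\quad(j=\operatorname{depth}\mu).$$

**Quality of the priors.** We show that $(H,G)$ is $1/(250\sqrt m)$-good for every target $x$ at every $y\ne x$. Let $\nu$, at depth $j$, be the deepest node with $y\in K_\nu$. If $x$ is not below $\nu$, then $H$ suffices by Lemma D.1. So assume that $x$ is below $\nu$.

The terms of $G$ at strict ancestors of $\nu$ have zero gradient at $y$. The terms off the path to $\nu$, except those at children of $\nu$, vanish near $y$ through their $\chi$ or $\zeta$ factor. Therefore
$$\nabla G=\nabla[\xi_j(\rho_\nu)]+\sum_{\mu\text{ child of }\nu}\nabla G_\mu\quad\text{at }y.$$
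If $\nu$ is a leaf, this is a positive multiple of $x-y$.

Otherwise, let $\mu$ be the child above $x$. By Eq. (7), $\|x-y\|\le\rho_\nu+4\sqrt m\,\omega_{j+1}$. Where the distance $\rho$ to a convex set containing $x$ is positive, it satisfies $\|\nabla\rho\|=1$ and $\langle\nabla\rho,y-x\rangle\ge\rho$. There are three cases.

1. Suppose that $\rho_\nu\ge r_j^-$. Then $-\nabla G$ is a positive multiple of $\nabla\rho_\nu$. Its cosine with $y-x$ is at least $\rho_\nu/(\rho_\nu+4\sqrt m\,\omega_{j+1})\ge1/(250\sqrt m)$.
2. Suppose that $\rho_\nu<r_j^-$ and $\|y_{j+1}'-x_{j+1}'\|\ge\omega_{j+1}/4$. The gradient span of $H$ contains this entire address block, and $\|x-y\|\le5\sqrt m\,\omega_{j+1}$. The cosine is at least $1/(20\sqrt m)$.
3. In the remaining case, $\chi_\mu=1$ near $y$ and the cutoffs of its siblings vanish. Thus $-\nabla G=A\nabla\rho_\nu+A'\nabla\rho_\mu$, where $A\ge0$ and $A=0$ unless $\rho_\nu>r_{j+1}$. Since $y\notin K_\mu$, we have $\rho_\mu>r_{j+1}$ and $A'>0$. Hence $\langle-\nabla G,y-x\rangle\ge(A+A')r_{j+1}>0$, and the cosine is at least $1/(250\sqrt m)$.

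**Counting.** Our choice of $m$ gives $1/(250\sqrt m)\ge4\alpha$. By Eq. (7), targets with different ancestors at depth $\ell m$ are at least $2^{-\ell}/30>12\sqrt\varepsilon$ apart. Lemma A.2 yields $Q_s\ge\ell m\log k-1$, which proves Theorem 3.5. ∎

### D.3 The Case of $s=2$

For the term $\log(1/\varepsilon)$, take $F(y)=(y_1,\ y_2^2+\dots+y_n^2)$. It is $1$-good for all targets on the first axis. Spacing them by $13\sqrt\varepsilon$ in $[-1/4,1/4]$ and applying Lemma A.2 gives $Q_2=\Omega(\log(1/\varepsilon))$. It remains to prove $Q_2=\Omega(\alpha^{-2})$.

**The targets.** Fix $\kappa=10^{-3}$ and $\delta=10^{-7}$. Take a tree of depth $J$ whose root has three children and whose other internal nodes have two. Give each non-root node an independent uniform vector $u_\mu\in\{\pm n^{-1/2}\}^n$. For each leaf and each non-root node, put
$$x=\frac1{5\sqrt J}\sum_{\mu\text{ on its path}}u_\mu,\qquad f_\mu(y)=5\sqrt J\langle u_\mu,y\rangle .$$
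By Hoeffding's inequality, $|f_\mu(x)-\mathbf 1[x\text{ below }\mu]|>\delta$ has probability at most $2e^{-\delta^2n/(2J)}$. For $n\ge CJ^2$, a union bound lets us fix vectors for which this never happens.

Then $\|x\|^2\le(1+\delta)/25<1/16$. Two targets that first differ at level $i$ satisfy
$$\|x-x'\|^2\ge\frac{2(J-i+1)(1-2\delta)}{25J}.\tag{8}$$

**Weights of subtrees.** Removing the edge above $\mu$ divides the targets into two *sides*, the set $S_\mu$ below $\mu$ and its complement. For a side $S$, let $f_S$ be $f_\mu$ or $1-f_\mu$ accordingly.

The three branches at an internal node $\nu$ partition the targets into sides $S_1,S_2,S_3$. Put $\Delta_\nu=f_{S_1}+f_{S_2}+f_{S_3}-1$, so that $|\Delta_\nu|\le3\delta$ on targets. Let $\mathcal F_S$ consist of the constant $\delta$, all functions $\pm\Delta_\nu$, and all $f_{S'}$ for sides $S'\subset S$. Define
$$p_S=\Big(\sum_{f\in\mathcal F_S}\max\{f,0\}^R\Big)^{1/R},$$
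where $R\ge2$ is so large that $|\mathcal F_S|^{1/R}\le2$ for all $S$. The function $p_S$ is positive, $C^1$ and monotone in $S$. It lies between $\max_{f\in\mathcal F_S}f$ and twice this maximum.

The tangent affine function of $p_S$ at $y$ is $\sum_f(\max\{f(y),0\}/p_S(y))^{R-1}f$. By Hölder's inequality, the weights sum to at most $2$. So this function is at least $-6\delta$ on all targets and at most $6\delta$ on targets outside $S$. Also, $\|\nabla p_S\|\le30\sqrt J$.

**The map at a node.** Fix an internal node $\nu$, and let $\{i,j,k\}=\{1,2,3\}$. Write $p_i=p_{S_i}$, $\bar p_i=p_{S_i^c}$, $f_i=f_{S_i}$ and $M=\max_ip_i$.

Every side strictly contained in $S_i^c$ lies in $S_j$ or $S_k$. Moreover, $1-f_i=f_j+f_k-\Delta_\nu\le3\max\{p_j,p_k\}$. Consequently,
$$\max\{p_j,p_k\}\le\bar p_i\le6\max\{p_j,p_k\},\qquad|f_i|\le3M.\tag{9}$$
Define
$$m_i=p_i+\kappa f_i,\qquad t_i=\frac{m_i}{m_1+m_2+m_3}.$$
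The denominator is at least $(1-9\kappa)M>0$.

*Claim. For $\|y\|\le4$, the function $t_i$ is $c/\sqrt J$-good for targets in $S_i$ wherever $\bar p_i\ge p_i/4$, and for targets outside $S_i$ wherever $p_i\ge\bar p_i/4$.*

Indeed, $\nabla t_i$ is a positive multiple of $h=(m_j+m_k)\nabla m_i-m_i\nabla(m_j+m_k)$, and $\|h\|\le250M\sqrt J$. Let $T_l$ be the tangent affine function of $m_l$ at $y$, evaluated at the target $x$. Then
$$\langle h,x-y\rangle=(m_j+m_k)T_i-m_i(T_j+T_k).$$
Here $|m_l|\le2M$. Also, $T_l\ge\kappa-7\delta$ if $x\in S_l$, and $|T_l|\le7\delta$ otherwise.

By Eq. (9), the first condition of the claim gives $m_j+m_k\ge M/30$, and the second gives $m_i\ge M/30$. In the respective cases,
$$|\langle h,x-y\rangle|\ge M(\kappa-14\delta)/30-28\delta M\ge\kappa M/40.$$
Since $\|x-y\|\le5$, the claim follows.

**Gluing.** Let $\rho_\mu=p_{S_\mu^c}/p_{S_\mu}$. Use thresholds indexed by depth with $\frac12\ge b_1>a_1>b_2>\dots>a_J\ge\frac14$. Monotonicity of $p_S$ gives the required nesting. A point in the regions of two siblings $\mu,\mu'$ would satisfy both $p_{S_{\mu'}}\le p_{S_\mu}/2$ and $p_{S_\mu}\le p_{S_{\mu'}}/2$, which is impossible.

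At an internal node, take $F_\nu=(t_1,t_2)$. Its gradient span also contains $\nabla t_3$. At a leaf $x$, take $(t,\|y-x\|^2)$, where $t$ is the parent's ratio for the side $\{x\}$. On each edge, an internal endpoint uses its ratio for the side across that edge as transition function, and a leaf uses $t$.

Apply Lemma D.1. Let $\|y\|\le4$, and let $\nu$ be the deepest node with $y\in K_\nu$.

- If $y\notin K_\nu^-$, then $\rho_\nu\in[1/4,1/2]$. Both conditions of the claim hold, so either transition function is good for all targets.
- If $y\in K_\nu^-$ and $\nu$ is internal, then $\bar p_i\ge p_i/4$ for all three sides. Each target is served by the ratio of its own side.
- If $y\in K_\nu^-$ and $\nu$ is the leaf $x$, then $\|y-x\|^2$ serves $x$, and $t$ serves all other targets.

The glued map is thus $c/\sqrt J$-good for all targets on $\|y\|\le4$. Choose $J=\Theta(\alpha^{-2})$ with $c/\sqrt J\ge4\alpha$, which is possible for $d\ge C\alpha^{-4}$. By Eq. (8), targets with different ancestors at depth $\lfloor J/2\rfloor$ are at least $1/8$ apart. For small $\varepsilon$, Lemma A.2 gives $Q_2\ge J/2-2$. This completes the proof of Theorem 3.4. ∎
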